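# Probabilities of the Third Type at the Critical Scale: A Convergence Law for Standardised Relative Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional lifted Bayesian networks let probabilities depend on relative frequencies. The known convergence laws for them work by showing that these dependencies disappear on large domains. We study acyclic networks in which frequencies may be standardised, as covariates in a regression usually are, so that their fluctuations keep a non-vanishing effect. We prove that every such network converges to a projective family of distributions, at any depth and any arity, with error $O(n^{-1/2})$ in the domain size $n$. There are two restrictions. The functions used to form log-odds must satisfy a Gevrey-type smoothness condition, which logistic and probit regression do, and quantified formulas may only mention relations with bounded log-odds. Under the same restrictions we prove a more general principle: a network with arbitrary half-integer power scalings converges whenever the inputs to its functions, including the link, are bounded in probability. In such a network, every statistic built in the same way is either negligible or has a non-zero limit law on an exact scale $n^{-j/2}$. The limits include continuous latent variable models and give non-trivial probabilities to Type III queries. For parametric families of standardised networks, convergence is locally uniform on an open dense set of parameters.

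## 1. Introduction

Here are two ways to describe the effect of reviews. "A restaurant attracts more guests the larger its share of good reviews." "A restaurant attracts more guests the more standard deviations its share of good reviews lies above the norm." On one domain, they describe the same regression model in different coordinates. Across domains they describe different models, because the standard deviation of a share shrinks as the domain grows.

Both statements make a degree of belief depend on a relative frequency, and so belong to Type III in the classification of Halpern (1990). Weitkämper (2024) introduced functional lifted Bayesian networks (FLBN) for statements of the first kind. His aim was a formalism in which individuals depend on the population, yet which approaches a projective family of distributions, so that parameters can be learned from small samples. We show that this aim can be met for statements of the second kind, where the dependence on the population survives in the limit.

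### 1.1 Frequencies vs Their Fluctuations

Weitkämper proves that FLBN are asymptotically quantifier-free. Each frequency converges to a constant, given the atoms on the tuple in question, and can be replaced by that constant. This has three costs.

First, all restaurants with the same attributes end up with the same share of good reviews, so comparisons between them have no effect. Second, the limit sees a regression function at only finitely many points, so it often fails to determine the weights. Third, a query such as "will more than a fraction $r$ of the population be infected?" has limit probability 0 or 1 unless $r$ is the limiting frequency. That *critical* case is excluded from the analyses of Koponen (2020) and Weitkämper (2024).

Standardising a frequency places the model exactly at the critical scale. The difficulty is that it also magnifies terms that a law of large numbers discards. Cancellations can force a magnification by any power of $\sqrt n$, and later relations can magnify the remaining errors again. Even an effect of order $1/n$ that depends on the parity of $n$ can destroy convergence (Example 5).

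### 1.2 Asymptotics and Transfer Learning

We work in a term language with averages, expectations, standardisation, smooth functions and explicit powers of $\sqrt n$. Quantifiers are confined to relations with bounded log-odds. Call a network *unsaturated* if the arguments of all its functions are bounded in probability. We prove that unsaturated networks converge, and that networks which use standardisation in place of explicit powers of $\sqrt n$ are always unsaturated (Theorems 1 and 2). Theorem 3 adds uniformity in the parameters.

The proof never computes a limit. It shows that expectations are extremely close to Laurent polynomials of small degree in $n^{-1/2}$, over very long ranges of $n$. A bounded sequence with this property has an asymptotic expansion and cannot oscillate.

### 1.3 Related Work

Convergence laws for directed relational models go back to Jaeger (1998). Koponen (2020) treats non-critical frequency thresholds, Weitkämper (2024) continuous functions of frequencies, and Koponen and Weitkämper (2023, 2024) nested aggregation. On random graphs, Adam-Day, Benedikt and Larrauri (2025) prove convergence for averages, suprema and Lipschitz connectives. Benedikt and Zhukovskii (2026) add unnormalised sums and prove concentration, for a class of connectives that excludes differences such as $(x_1-x_2)^2$. In the dense setting, all of these results replace an aggregate by its leading-order value. They allow less regular functions than we do, and some cover sparse models, so our results do not subsume them.

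Fluctuations have been studied in other settings. Janson and Nowicki (1991) find the scale and limit law of subgraph statistics of a fixed size. Theorem 2 extends the existence of a scale and a limit law to nested non-polynomial statistics of dependent structures. State evolution describes iterations that multiply by a random matrix scaled by $n^{-1/2}$ (Bayati & Montanari, 2011; Golikov & Yang, 2022; Jones & Pesenti, 2024), and quantitative versions are known (Agazzi, Mosig García & Trevisan, 2026). Those theorems give explicit limits for a prescribed scaling. Here relations have any arity, are sampled in response to earlier statistics, and are rescaled after cancellations of any order.

Several of our tools have a history. Deducing expansions in the size parameter from polynomial inequalities is the method of Chen, Garza-Vargas, Tropp and van Handel (2024). Chen, Garza-Vargas and van Handel (2024) also use it to turn qualitative bounds into quantitative ones. We need a version that permits positive powers of $n$. The Fourier basis of a Bayesian network appears in Heidari and Khardon (2025). Lemma 4 belongs to the dimension-counting tradition of Aspnes, Beigel, Furst and Rudich (1994). Its closest relative is an estimate of Grebennikov (2026), who bounds Fourier coefficients of rational functions through the rank and norm of a matrix. Inequality (5) is the standard error estimate for Galerkin approximations of a unitary group (Lubich, 2008).

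## 2. Functional Lifted Bayesian Networks

**Notation.** We fix a single-sorted signature $R_1,\dots,R_L$ of relation symbols of positive arity. A *world* of size $n$ is a structure on $[n]=\{1,\dots,n\}$. Formulas are first-order, may contain equality, and take the values 0 and 1. We write $\|t\|_{\vec y}$ for the average of $t$ over all values of $\vec y$, and $\operatorname{sigmoid}(z)=1/(1+e^{-z})$.

In an FLBN (Weitkämper, 2024), the relations are sampled in an order compatible with a directed acyclic graph, which we take to be $R_1,\dots,R_L$. Given the earlier relations, the atoms $R_\ell(\vec a)$ are independent, with probabilities
$$f_\ell\big(\|\chi_{1}(\vec a,\vec y)\|_{\vec y},\dots,\|\chi_{m}(\vec a,\vec y)\|_{\vec y}\big).$$
Here $f_\ell$ is continuous and the $\chi_i$ are formulas over earlier symbols. The network is *quantifier-free* if the $\chi_i$ have no quantifiers and $\vec y$ is empty.

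A sequence $(\mathbb P_n)$ of distributions on worlds has an *asymptotic limit* if, for every $m$, the law of the substructure on $[m]$ converges. A family of permutation-invariant distributions is *projective* if that law does not depend on $n\ge m$ (Jaeger & Schulte, 2020).

## 3. Defining Standardised Functional Lifted Bayesian Networks

**Definition 1.** A smooth function $f:\mathbb R^m\to\mathbb R$ is *tame* if there is a constant $C$ such that every partial derivative of order $h\ge0$ is bounded at every point $z$ by $(2+h+|z|)^{C(1+h)}$.

By Cauchy's estimates, a function of one variable is tame if around each real $z$ it extends holomorphically to a disc of radius $(2+|z|)^{-C}$, with bound $(2+|z|)^C$. This covers polynomials, sine, cosine, the sigmoid, $e^{-z^2}$ and the log-odds $\log(\Phi/(1-\Phi))$ of the probit model.

We fix a tame $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. A standard Gevrey cut-off with $|\psi^{(h)}|\le C^{h+1}(h!)^2$ will do. Multiplying by such cut-offs shows that a function analytic near a compact box agrees on that box with a tame function.

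**Definition 2.** Formulas, real constants and the symbol $\sqrt{\mathsf n}$ are *terms*. If $s,t,t_1,\dots,t_m$ are terms and $f$ is tame, then so are
$$s+t,\qquad s\cdot t,\qquad \|t\|_y,\qquad \mathsf E t,\qquad \mathsf N t,\qquad f(t_1,\dots,t_m).$$

**Definition 3.** A *scaled FLBN* assigns to each $R_\ell$ a term $\lambda_\ell(\vec x)$ over $R_1,\dots,R_{\ell-1}$, its *log-odds*. It is *standardised* if $\sqrt{\mathsf n}$ does not occur in it.

The distributions $\mathbb P_n$, with expectations $\mathbb E_n$, and the values of terms are defined by simultaneous recursion.

1. Given $R_1,\dots,R_{\ell-1}$, the atoms $R_\ell(\vec a)$ are independent with probabilities $p_\ell(\vec a)=\operatorname{sigmoid}(\lambda_\ell(\vec a))$.
2. The value of $\sqrt{\mathsf n}$ is $\sqrt n$, and $(\mathsf Et)(\vec a)=\mathbb E_n t(\vec a)$.
3. Call $t(\vec a)$ *negligible* if $\mathbb E_nt(\vec a)^2=O(n^{-K})$ for every $K$. We put
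$$(\mathsf Nt)(\vec a)=t(\vec a)\big/\sqrt{\mathbb E_nt(\vec a)^2},$$
except that the value is 0 if $t(\vec a)$ is negligible or the denominator vanishes.

The other operations have their usual meaning.

The *z-score* of $t$ is the term $\mathsf Zt=\mathsf N(t-\mathsf Et)$. The exception in the third clause discards covariates that are constant to all polynomial orders. By induction, $\mathbb P_n$ is permutation-invariant, so the law of $t(\vec a)$ depends only on the equality pattern of $\vec a$.

Call $R_\ell$ *bounded* if $|\lambda_\ell|$ is bounded over all $n$, worlds and tuples. **Throughout, a formula that contains a quantifier may mention bounded symbols only.** This applies to networks and to queries.

**Definition 4.** A term $t$ is *tight* if $t(\vec a)$ is bounded in probability as $n\to\infty$, for every $\vec a$. A term is *unsaturated* if in each of its subterms $f(t_1,\dots,t_m)$ all $t_i$ are tight. A scaled FLBN is unsaturated if all the terms $\operatorname{sigmoid}(\lambda_\ell)$ are.

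## 4. Expressivity of Standardised Networks

An ordinary FLBN whose aggregation functions are tame and map the unit cube into $(0,1)$ is a standardised FLBN, and all its symbols are bounded. To see this, compose each aggregation function with a tame function that agrees with the logit on its range. Logistic and probit regressions on frequencies and their z-scores are standardised FLBN as well.

Below, $G$ and $G_a$ are independent standard normal variables.

**Example 1.** Let $\mathrm{Praises}(y,x)$ hold independently with probability $q\in(0,1)$, and let $d(x)=\|\mathrm{Praises}(y,x)\|_y$. If $\mathrm{Visits}(y,x)$ has log-odds $c+w\,d(x)$, then in the limit all visits are independent, with log-odds $c+wq$.

Now use $c+w\,\mathsf Zd(x)$. By the central limit theorem, in the limit each $a$ carries a latent quality $G_a$, and the atoms $\mathrm{Visits}(y,a)$ are conditionally independent with log-odds $c+wG_a$. This is the logistic-normal random effects model. For $w\ne0$, the share of the population that visits $a$ has a continuous distribution. In a quantifier-free network this share has only finitely many limiting values, since the atoms on $a$ alone determine it. The limit is therefore not even a reduct of a quantifier-free network.

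**Example 2.** Let $\mathrm{Infected}(y)$ hold independently with probability $q\in(0,1)$. Let $\mathrm{Isolates}(x)$ have log-odds $w\,\mathsf Z\|\mathrm{Infected}(y)\|_y$ with $w\neq0$. This is a soft trigger placed at the critical threshold. For $0<r<1$,
$$\mathbb P_n\big(\|\mathrm{Isolates}(x)\|_x\ge r\big)\longrightarrow\mathbb P\big(\operatorname{sigmoid}(wG)\ge r\big)\in(0,1).$$

**Example 3.** Let $Q(y)$ be a fair coin, and let $R(x_1,\dots,x_4)$ have probability $\frac12+(\|Q(y)\|_y-\frac12)^3$. The sampling noise in $\|R(\vec x)\|_{\vec x}$ has size $n^{-2}$, while the cubic term has size $n^{-3/2}$. Hence $\mathsf Z\|R(\vec x)\|_{\vec x}$ converges in law to $G^3/\sqrt{15}$. So the z-score of a plain frequency need not be asymptotically normal. Its limit need not even be determined by its moments (Berg, 1988), which is why the method of moments does not suffice below.

## 5. Asymptotic Analysis at the Critical Scale

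A sequence $g(n)$ *has an expansion* if there are an integer $j_0$ and numbers $c_j$ such that, for every $r$,
$$g(n)=\sum_{j_0\le j<r}c_jn^{-j/2}+O(n^{-r/2}).$$
A bounded sequence with an expansion converges, with error $O(n^{-1/2})$.

**Theorem 1.** *Every standardised FLBN, and more generally every unsaturated scaled FLBN, has an asymptotic limit. The limit is projective and gives positive probability to every finite structure. For every formula $\varphi$ permitted by the convention of Section 3 and every $\vec a$, the sequence $\mathbb P_n(\varphi(\vec a))$ has an expansion.*

**Theorem 2.** *Let $t$ be an unsaturated term over an unsaturated scaled FLBN, and let $\vec a$ be a tuple.*

1. *The sequence $\mathbb E_nt(\vec a)$ has an expansion.*
2. *Unless $t(\vec a)$ is negligible, there is an integer $j$ such that $n^{j/2}t(\vec a)$ converges in law, and with all moments, to a random variable that is not almost surely zero. Any finitely many such rescaled variables converge jointly.*

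*Moreover, every standardised FLBN is unsaturated, and so is every term over it that does not contain $\sqrt{\mathsf n}$.*

We call $j$ the *order* of $t(\vec a)$, and give negligible variables the order $\infty$.

### 5.1 Proof of Theorems 1 and 2

We use induction over terms. The inductive hypothesis says that conditional moments are close to polynomials of low degree. There are two substantial steps. Proposition 1 shows that the hypothesis survives a tame function whose arguments have light tails. Proposition 2 shows that, under the hypothesis, tight terms have light tails.

#### Approximable families

Let $\mathcal F_\ell$ be the σ-algebra generated by $R_1,\dots,R_\ell$, so that $\mathcal F_0$ is trivial. We usually omit the index $n$. Norms with numerical subscripts are $L^p$ norms.

Our estimates involve an integer $b\ge2$, the *precision*. They are asserted for *admissible* pairs $(n,b)$, meaning for all pairs with
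$$b^C\le n\le e^b$$
for some constant $C$. Increasing $C$ forces $n$ and $b$ to be large. Constants $C$ are positive integers that may change from line to line. They never depend on $n$, on $b$, or on the member of a family under consideration. We write $\mathrm{poly}$ for a bound of the form $b^C$. Note that $n^{\mathrm{poly}}\le\exp(\mathrm{poly})$.

An estimate for admissible pairs can be applied with $B=b^K$ in place of $b$, for any constant $K$. For large $K$, an error $e^{-B}$ then outweighs any factor $\exp(\mathrm{poly})$ fixed beforehand. We call this *raising the precision*.

A *family* is a set of sequences $U=(U_n)$ of complex random variables. Each member has a *size*, and we require $\|U\|_\infty\le\exp(\mathrm{poly})$ for members of size at most $b$.

**Definition 5.** A family of $\mathcal F_\ell$-measurable variables is *$\ell$-approximable* if for every $b$ and every member $U$ of size at most $b$ there are $P_n$ with
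$$\mathbb P_n(|U_n-P_n|>e^{-b})\le e^{-b}$$
for admissible $(n,b)$, of the following form.

- If $\ell\ge1$, then $P_n$ is a polynomial of degree at most $\mathrm{poly}$ in the ground atoms of $R_1,\dots,R_\ell$.
- If $\ell=0$, then $P_n=\Lambda(n^{-1/2})$ for a single Laurent polynomial $\Lambda$ of degree at most $\mathrm{poly}$.

Here a Laurent polynomial has degree at most $d$ if its exponents lie in $[-d,d]$.

An *expression* over a family $\mathcal V$ is a linear combination of at most $\exp(\mathrm{poly})$ sums
$$\sum_{\vec c}V_1(\vec a,\vec c)\cdots V_m(\vec a,\vec c).\tag{1}$$
The tuple $\vec a$ is fixed, and $\vec c$ ranges over tuples of distinct elements of $[n]$ outside $\vec a$. Each $V_i(\vec a,\vec c)$ arises from a fixed member of $\mathcal V$ by renaming domain elements. The sizes of these members, the lengths of the tuples and $m$ are at most $\mathrm{poly}$. The coefficients have modulus at most $\exp(\mathrm{poly})$. None of these data may depend on $n$.

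**Lemma 1.** *Let $\mathcal V$ be $\ell$-approximable, and let $\mathcal U$ be a family of $\mathcal F_\ell$-measurable variables. Suppose that for each $U\in\mathcal U$ of size at most $b$ there is an expression $F$ over $\mathcal V$ with $\mathbb P(|U-F|>e^{-b})\le e^{-b}$. Then $\mathcal U$ is $\ell$-approximable.*

By Markov's inequality, it suffices that $\|U-F\|_1\le e^{-2b}$.

*Proof.* Take $F$ at precision $2b$. It involves at most $\exp(\mathrm{poly})$ renamed members of $\mathcal V$, each bounded by $\exp(\mathrm{poly})$. Replace them by their approximants at a raised precision $B$. Outside an event of probability $\exp(\mathrm{poly})e^{-B}$, this changes $F$ by at most $\exp(\mathrm{poly})e^{-B}$. For $\ell\geq1$, the result is a polynomial of degree at most $\mathrm{poly}$.

For $\ell=0$, the members of $\mathcal V$ are deterministic and unaffected by renaming. So (1) is a single product times $(n-u)(n-u-1)\cdots(n-u-v+1)$, where $\vec a$ has $u$ distinct entries and $\vec c$ has length $v$. This factor is a Laurent polynomial of degree $2v$ in $n^{-1/2}$. ∎

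An *array of level $k$* assigns to each $n$ and each tuple $\vec a$ of a fixed length a real $\mathcal F_k$-measurable variable $t(\vec a)$, equivariantly under permutations of the domain. Terms over $R_1,\dots,R_k$ are examples. Sets of arrays may be infinite, but always have bounded arity. A *monomial* of size $s$ over a set $\mathcal T$ is a product $t_1(\vec a_1)\cdots t_s(\vec a_s)$ with $t_i\in\mathcal T$. By symmetry, we may take its entries from an initial segment of length $O(s)$.

**Definition 6.** A set $\mathcal T$ of arrays is *good* if two conditions hold.

1. There is a $C$ with $|t|\le n^C$ for all $t\in\mathcal T$ and $n\ge C$.
2. For each $0\le\ell\le L$, the variables $\mathbb E[M\mid\mathcal F_\ell]$, with $M$ a monomial over $\mathcal T$, form an $\ell$-approximable family.

An array $t$ is *light* if $\mathbb P(|t(\vec a)|>\mathrm{poly})\le e^{-b}$ for all $\vec a$.

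Both notions depend only on large $n$.

**Lemma 2.** *A good set $\mathcal T$ remains good after adding any one of the following:*

*(a) a real constant, $n^{\pm1/2}$, an equality atom, or $\mathsf Et$ for a member $t$;*

*(b) a sum or product of two members, or an average of a member;*

*(c) the atom $R_{k+1}(\vec x)$, provided that all members have level $k$ and $p_{k+1}\in\mathcal T$;*

*(d) a formula over bounded symbols whose atoms belong to $\mathcal T$.*

*Proof.* The polynomial bound is clear in each case.

(a) These arrays are deterministic, so they factor out of conditional expectations. Their values are 0-approximable, and trivially $\ell$-approximable for $\ell\ge1$. Lemma 1 applies.

(b) Expand a monomial, and split the sums over the domain by equality patterns. Its conditional expectation becomes an expression in $1/n$ and the old conditional moments.

(c) Since atoms are idempotent, a monomial has the form $M\prod_iR_{k+1}(\vec a_i)$, with distinct $\vec a_i$ and $M$ over $\mathcal T$. For $\ell\le k$, its conditional expectation equals that of $M\prod_ip_{k+1}(\vec a_i)$. For $\ell>k$, multiply the approximant of $M$ by the atoms.

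(d) The theory of the extension axioms has quantifier elimination (Kolaitis & Vardi, 1992). So finitely many extension axioms over the bounded symbols make the formula equivalent to a quantifier-free one, which can be added by (a) and (b).

Generate every atom by comparing its probability with an independent uniform variable. For a bounded symbol, that probability lies in a fixed interval $[\delta,1-\delta]$. The uniform variable alone therefore forces either truth value with probability $\delta$. For a given tuple, each further element is thus forced to be a witness with probability at least some $\gamma>0$, independently. The axioms fail with probability at most $n^Ce^{-\gamma n}$.

Replacing the formula changes a monomial of size at most $b$ by at most $n^{Cb}e^{-\gamma n}\le e^{-2b}$ in $L^1$. Lemma 1 applies. ∎

#### Fourier expansion

For a ground atom $\alpha$, let $X_\alpha$, $p_\alpha$ and $\lambda_\alpha$ be its truth value, conditional probability and log-odds. Put
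$$\phi_\alpha=\frac{X_\alpha-p_\alpha}{\sqrt{p_\alpha(1-p_\alpha)}}=2\cosh(\lambda_\alpha/2)\,(X_\alpha-p_\alpha),\qquad \phi_S=\prod_{\alpha\in S}\phi_\alpha .$$
Order the atoms compatibly with the order of the symbols. Given the earlier atoms, $\phi_\alpha$ has mean 0 and variance 1.

Fix a level $k$. Say that $S$ is *above $\ell$* if it consists of atoms of $R_{\ell+1},\dots,R_k$. For $S,S'$ above $\ell$, repeatedly integrating out the last atom gives $\mathbb E[\phi_S\phi_{S'}\mid\mathcal F_\ell]=\mathbf 1_{S=S'}$. By counting dimensions, these $\phi_S$ form an orthonormal basis of the $\mathcal F_k$-measurable functions, conditionally on $\mathcal F_\ell$. Hence
$$\Pi^\ell_DU=\sum_{S\text{ above }\ell,\ |S|\le D}\mathbb E[U\phi_S\mid\mathcal F_\ell]\,\phi_S$$
is an orthogonal projection, both conditionally and unconditionally.

The $\phi_\alpha$ need not be polynomially bounded. To truncate them we use the functions
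$$w_\rho(z)=2e^{-\rho}\cosh(z/2)\,\psi(z/\rho),\qquad\rho=1,2,\dots$$
These are bounded by 2 and are tame with a common constant.

**Definition 7.** A good set $\mathcal T$ of arrays of level $k$ is *complete* if, for each $\ell\le k$, the term $\lambda_\ell$ is tight and light, and $\mathcal T$ contains $R_\ell$, $R_\ell-p_\ell$ and all $w_\rho(\lambda_\ell)$.

Until the final induction, $\mathcal T$ is complete of level $k$. A *$\mathcal T$-family* is a family of $\mathcal F_k$-measurable variables that is closed under multiplication by monomials over $\mathcal T$, with sizes adding.

**Lemma 3.** *(a) Let $S$ be above 0 with $|S|\le b$. There is a variable $\chi_S$ with $\|\phi_S-\chi_S\|_2\le e^{-b}$ that is a monomial of size $2|S|$ times a constant. The constant is at most $\exp(\mathrm{poly})$ and independent of $n$.*

*(b) Let $U$ range over a $\mathcal T$-family. If the $\mathbb E[U\mid\mathcal F_\ell]$ are $\ell$-approximable, then so are the $\mathbb E[U\phi_S\phi_{S'}\mid\mathcal F_\ell]$ for $S,S'$ above $\ell$, where $|S|+|S'|$ is added to the size.*

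*Proof.* (a) We use induction on the last symbol $R_\ell$ occurring in $S$, starting from $\chi_\emptyset=1$. Write $S=S'\cup S''$, where $S''$ contains the atoms of $R_\ell$. Take $\chi_{S'}$ at precision $2b$, and put
$$\chi_S=\chi_{S'}\prod_{\alpha\in S''}\phi_\alpha\psi(\lambda_\alpha/\rho)=\chi_{S'}\prod_{\alpha\in S''}e^\rho w_\rho(\lambda_\alpha)(X_\alpha-p_\alpha).$$
Since $\mathbb E[\phi_{S''}^2\mid\mathcal F_{\ell-1}]=1$,
$$\|\phi_S-\chi_S\|_2\le\|\phi_{S'}-\chi_{S'}\|_2+\|\chi_{S'}\|_\infty\,\mathbb P\Big(\max_{\alpha\in S''}|\lambda_\alpha|>\rho\Big)^{1/2}.$$
As $\lambda_\ell$ is light, this is at most $e^{-b}$ when $\rho$ is a large enough power of $b$. There are at most $k$ such steps.

(b) These variables are bounded by $\|U\|_\infty$, by the Cauchy–Schwarz inequality. Replacing $\phi_S,\phi_{S'}$ by $\chi_S,\chi_{S'}$ at a raised precision $B$ changes them by at most $3\|U\|_\infty e^{-B}$ in $L^1$. Lemma 1 applies. ∎

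An approximant may be enormous on its exceptional event. The next lemma converts it into an approximant in mean square.

**Lemma 4.** *Let $X_1,\dots,X_m$ be independent bits with means in $[\delta,1-\delta]$, and let $h=\lceil\log_2(4m/\delta)\rceil$. Let $u$ be a complex function of these bits with $|u|\le1$. Let $P$ be a polynomial of degree at most $d$, where $d\ge1$, and let $\varepsilon=\mathbb P(|u-P|>\eta)$. Then some polynomial $Q$ of degree at most $48d^2h^2$ satisfies*
$$\mathbb E|u-Q|^2\le4mh(\varepsilon+\eta^2).$$

*Proof.* First suppose that the variables are $N$ uniform bits. View $u$ and $P$ as multiplication operators in the Walsh basis. Let $K_a$ be the block of $u$ that maps characters of degree at most $a$ to characters of degree greater than $a+d$.

The same block of $P$ is zero. So $K_a$ is also a block of $u-P$, which is the sum of an operator of norm at most $\eta$ and one of rank at most $\varepsilon2^N$. Thus all but $\varepsilon2^N$ singular values of $K_a$ are at most $\eta$. All of them are at most 1, because $|u|\le1$. The matrix of $u$ has entry $\hat u(S)$ in position $(S\triangle S',S')$, so computing the Hilbert–Schmidt norm gives
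$$\sum_S|\hat u(S)|^2\,\mathbb P_{S'}\big(|S'|\le a<|S\triangle S'|-d\big)\le\varepsilon+\eta^2,$$
where $S'$ is a uniformly random set.

Sum over $a=0,\dots,N-1$. The probabilities add up to $\mathbb E(W-d)_+$, where $W=|S\triangle S'|-|S'|$ is a sum of $|S|$ independent signs. From $\mathbb EW^4\le3|S|^2$ and Hölder's inequality we get $\mathbb E|W|\ge\sqrt{|S|/3}$. For $|S|\ge48d^2$ this yields $\mathbb E(W-d)_+\ge\frac12\mathbb E|W|-d\ge1$. Therefore
$$\sum_{|S|\ge48d^2}|\hat u(S)|^2\le N(\varepsilon+\eta^2).\tag{2}$$

In general, round each mean to a multiple of $2^{-h}$. This changes the probability of every outcome by a factor between $1/2$ and $2$. Each rounded bit is a function of its own $h$ uniform bits, and $P$ has degree at most $dh$ in those. Apply (2) with $N=mh$, and take the conditional expectation of the truncated Walsh series given the rounded bits. This increases neither the degree nor the mean square error. ∎

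**Lemma 5.** *Let $\ell\le k$, and let $U$ range over a $\mathcal T$-family. Suppose that the $\mathbb E[U\mid\mathcal F_j]$ are $j$-approximable for all $\ell<j\le k$. Then there is $D=b^C$ such that $\|U-\Pi^\ell_DU\|_2\le e^{-b}$ for all $U$ of size at most $b$.*

*Proof.* We use downward induction on $\ell$. The case $\ell=k$ is trivial. For $\ell<k$, the inductive hypothesis puts $U$ within $e^{-2b}$ of $\sum_Sc_S\phi_S$ in $L^2$. Here $S$ ranges over the sets above $\ell+1$ with $|S|\le\mathrm{poly}$, and $c_S=\mathbb E[U\phi_S\mid\mathcal F_{\ell+1}]$. The $c_S$ are bounded by some $H=\exp(\mathrm{poly})$. By Lemma 3(b), they have approximants at any raised precision $B$.

Condition on $\mathcal F_\ell$, so that the atoms of $R_{\ell+1}$ are independent. Outside an event of probability $n^Ce^{-B}$, all their log-odds are at most $B^C$ in modulus. There we apply Lemma 4 to $c_S/H$, with $\eta=e^{-B}$ and $\delta=\frac12\exp(-B^C)$. After multiplying by $H$, we obtain polynomials $c_S'$ in the atoms of $R_{\ell+1}$, of degree at most a power of $B$ and with $\mathcal F_\ell$-measurable coefficients. On the exceptional event, put $c'_S=0$.

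The bound in Lemma 4 is affine in $\varepsilon$, so averaging over $\mathcal F_\ell$ gives $\|c_S-c_S'\|_2^2\le H^2n^Ce^{-B}$. By orthonormality,
$$\Big\|\sum_S(c_S-c'_S)\phi_S\Big\|_2^2=\sum_S\|c_S-c_S'\|_2^2\le e^{-4b}$$
for a suitable $B$. Finally, $\sum_Sc'_S\phi_S$ lies in the range of $\Pi^\ell_D$ for some $D=b^C$, and the orthogonal projection is the best approximation in that range. ∎

#### Applying a tame function

**Proposition 1.** *Let $t_1,\dots,t_m\in\mathcal T$ be light. Then $\mathcal T$ remains complete after adding $f(t_1,\dots,t_m)$ for all $f$ in any set of functions that are tame with a common constant.*

*Proof.* Consider the $\mathcal T$-family of variables $Me^{\mathrm iT}$, where $M$ is a monomial and
$$T=\sum_{j\le s}\xi_jt_{i_j}(\vec a_j),\qquad\xi_j\in\mathbb R.$$
Its size is that of $M$ plus $s+\sum|\xi_j|$. For size at most $b$ we have $\|T\|_\infty\le n^C$ and $\mathbb P(|T|>\mathrm{poly})\le e^{-b}$.

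*Claim.* For every $\ell$, the variables $\mathbb E[Me^{\mathrm iT}\mid\mathcal F_\ell]$ are $\ell$-approximable.

We shall use Taylor's estimate
$$\Big|e^{\mathrm ix}-\sum_{j<q}\frac{(\mathrm ix)^j}{j!}\Big|\le e^{-q}\qquad(x\in\mathbb R,\ |x|\le q/e^2).\tag{3}$$
For $\ell\ge k$ the conditioning has no effect. The claim then follows from the tail bound on $T$, estimate (3) with $q$ a large power of $b$, and Lemma 1.

Now let $\ell<k$, and assume the claim for all larger indices. Put $B=b^3$. By Lemma 5 there is $D=b^C$ such that $\Pi=\Pi_D^\ell$ satisfies
$$\|(1-\Pi)e^{\mathrm irT}\|_2\le e^{-B}\qquad(0\le r\le1).\tag{4}$$
Let $A=\Pi T\Pi$. This is a self-adjoint operator, and it acts separately on each value of $(R_1,\dots,R_\ell)$. With $u_r=e^{\mathrm irT}$ we have
$$\tfrac{d}{dr}\Pi u_r=\mathrm iA\Pi u_r+\mathrm i\Pi T(1-\Pi)u_r,\qquad \Pi u_0=1 .$$
Therefore $\Pi u_1-e^{\mathrm iA}1=\mathrm i\int_0^1e^{\mathrm i(1-r)A}\Pi T(1-\Pi)u_r\,dr$. Since $e^{\mathrm irA}$ is unitary, (4) gives
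$$\|e^{\mathrm iT}-e^{\mathrm iA}1\|_2\le(1+\|T\|_\infty)e^{-B}.\tag{5}$$

Next we bound $A$, conditionally on $\mathcal F_\ell$. Below, all sets $S$ are above $\ell$ and have at most $D$ elements. A conditional unit vector $g$ in the range of $\Pi$ satisfies $|g|^2\le\sum_S\phi_S^2$ pointwise. So for any $\tau>0$, the conditional operator norm satisfies
$$\|A\|\le\tau+\|T\|_\infty\sum_S\mathbb E\big[\phi_S^2\mathbf 1_{|T|>\tau}\mid\mathcal F_\ell\big].\tag{6}$$
There are at most $\exp(\mathrm{poly})$ summands, and
$$\mathbb E\big[\phi_S^2\mathbf 1_{|T|>\tau}\big]\le2\|\phi_S-\chi_S\|_2^2+2\|\chi_S\|_\infty^2\,\mathbb P(|T|>\tau).$$
First raise the precision of the $\chi_S$, and then take $\tau$ to be a large power of $b$. The last term of (6) then has expectation at most $e^{-B}$. Hence $\|A\|\le\tau+1$ outside an event of probability $e^{-B}$.

Outside that event, (3) applies to the spectrum of $A$, with $q\ge B+e^2(\tau+1)$ a power of $b$. Recall that $\|M\|_\infty\le e^{Cb^2}$. Together with (5), this shows that with probability at least $1-e^{-b}$ the variable $\mathbb E[Me^{\mathrm iT}\mid\mathcal F_\ell]$ is within $e^{-b}$ of
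$$\sum_{j<q}\frac{\mathrm i^j}{j!}\sum_{S_1,\dots,S_j}\mathbb E[M\phi_{S_j}\mid\mathcal F_\ell]\prod_{h=1}^j\mathbb E[\phi_{S_h}T\phi_{S_{h-1}}\mid\mathcal F_\ell],\qquad S_0=\emptyset.\tag{7}$$

Expand $T$, list each $S_h$ in all $|S_h|!$ orders, and split the sum by relation symbols and equality patterns. Since $q$ and $D$ depend only on $b$, this turns (7) into an expression in the sense of Lemma 1. Its factors are $\ell$-approximable by Lemma 3(b), applied to the monomials over $\mathcal T$. The claim follows.

It remains to pass from exponentials to $f$. Again let $B=b^3$. Choose $\rho=B^C$ such that each $|t_i(\vec a)|$ exceeds $\rho$ with probability at most $e^{-B}$. Extend $g(z)=f(\rho z)\prod_i\psi(z_i)$ periodically from $[-\pi,\pi]^m$. By tameness and $h$ integrations by parts, its Fourier coefficients satisfy
$$|\hat g(\nu)|\le(\rho(2+h))^{C(1+h)}\max(1,|\nu|_\infty)^{-h}.$$
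Taking $h=m+1$ shows that $\sum_\nu|\hat g(\nu)|$ is at most a power of $B$. Taking $h=B+m+1$ shows that the coefficients with $|\nu|_\infty>\Xi$ have total modulus at most $e^{-B}$, where $\Xi$ is a suitable power of $B$. Thus
$$f_B(z)=\sum_{|\nu|_\infty\le\Xi}\hat g(\nu)e^{\mathrm i\nu\cdot z/\rho}$$
is within $e^{-B}$ of $f$ on $[-\rho,\rho]^m$. It is bounded by $n$ on all of $\mathbb R^m$ for admissible $(n,b)$.

Tameness also gives $|f(t_1,\dots,t_m)|\le n^C$. So replacing each $f$ by $f_B$ in a monomial of size at most $b$ changes it by at most $n^{Cb}e^{-B}\le e^{-2b}$ in $L^1$. The result is a linear combination of $\exp(\mathrm{poly})$ variables $Me^{\mathrm iT}$ of size at most $\mathrm{poly}$, with coefficients at most $\exp(\mathrm{poly})$ and independent of $n$. The claim and Lemma 1 complete the proof. ∎

#### From Laurent polynomials to expansions

**Lemma 6.** *Let $\Lambda(z)=\sum_{|j|\le d}a_jz^j$ with $d\geq1$. Let $N_0\ge10^3d^2$ and $N_1\ge4d^8N_0$ be integers, and suppose that $|\Lambda(n^{-1/2})|\le1$ for all integers $n\in[N_0,N_1]$. Then for $j\ge0$,*
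$$|a_j|\le2e^9\big(d^2\sqrt{N_0}\big)^j,\qquad|a_{-j}|\le2e^9\big(d^2/\sqrt{N_1}\big)^j.$$

*Proof.* Let $u=N_1^{-1/2}$, $v=N_0^{-1/2}$, $I=[u,v]$ and $\mu=\max_I|\Lambda|$. The Green function of the complement of $I$, with pole at infinity, is
$$\Gamma(z)=\operatorname{arccosh}\frac{|z-u|+|z-v|}{v-u}\le3\sqrt{\operatorname{dist}(z,I)/v}.$$
The inequality uses $\operatorname{arccosh}(1+x)\le\sqrt{2x}$ and $u\le v/2$.

The map $z\mapsto uv/z$ preserves $I$ and exchanges 0 and $\infty$. So $\log|\Lambda(z)|-d\,\Gamma(z)-d\,\Gamma(uv/z)$ is subharmonic off $I\cup\{0\}$, and bounded above near 0 and $\infty$. The maximum principle gives
$$|\Lambda(z)|\le\mu\exp\big(d\,\Gamma(z)+d\,\Gamma(uv/z)\big).\tag{8}$$

If $x\in I$ and $|z-x|\le x/(2d^2)$, then $z$ and $uv/z$ are both within $v/d^2$ of $I$. By (8) and Cauchy's estimate, $|x\Lambda'(x)|\le2e^6d^2\mu$. The logarithms of consecutive points $n^{-1/2}$ in $I$ differ by at most $1/(2N_0)$. Hence $\mu\le1+e^6d^2\mu/N_0$, and so $\mu\le2$.

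On the annulus $ud^2\le|z|\le v/d^2$, both $z$ and $uv/z$ are within $2v/d^2$ of $I$. There (8) gives $|\Lambda|\le2e^9$. Apply Cauchy's coefficient estimate on the two boundary circles. ∎

**Lemma 7.** *Let $s\ge2$, and let $g$ be a sequence. Suppose that for every $b\ge s$ there is a Laurent polynomial $\Lambda_b$ of degree at most $b^{C_0}$ such that*
$$|g(n)|\le1\quad\text{and}\quad|g(n)-\Lambda_b(n^{-1/2})|\le e^{-b}\qquad(b^{C_0}\le n\le e^b).$$
*Then there are numbers $c_j$, and a constant $C$ depending only on $C_0$, such that for all integers $r\ge s$ and $n\ge r^C$,*
$$\Big|g(n)-\sum_{0\le j<r}c_jn^{-j/2}\Big|\le\big((r\log n)^Cn^{-1/2}\big)^r.\tag{9}$$

*Proof.* Write $a_{b,j}$ for the coefficients of $\Lambda_b$. For large $b\geq s$, apply Lemma 6 to $\Lambda_b/2$ and to $e^b(\Lambda_{b+1}-\Lambda_b)/2$, with $d=(b+1)^{C_0}$, $N_0=b^{3C_0}$ and $N_1=\lfloor e^b\rfloor$. With $\kappa=4e^9$ we obtain, for $j\ge0$,
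$$|a_{b,j}|\le\kappa b^{4C_0j},\qquad|a_{b,-j}|\le\kappa e^{-bj/3},\qquad|a_{b+1,j}-a_{b,j}|\le\kappa e^{-b}b^{4C_0j}.$$
In particular, $c_j=\lim_ba_{b,j}$ exists.

Given $r$ and $n\ge r^C$, put $b=\lceil r\log n\rceil^2$. If $C$ is large, then $b$ is large, $2b^{4C_0}\le\sqrt n$ and $n\le e^{b/6}$. We split $\Lambda_b(n^{-1/2})$ into three parts.

- The negative exponents contribute $O(e^{-b/4})$.
- For $0\le j<r\le\sqrt b$, telescoping gives $|c_j-a_{b,j}|=O(e^{-b/2})$.
- The exponents $j\ge r$ contribute at most $2\kappa(b^{4C_0}n^{-1/2})^r$.

Since $e^{-b/4}\le n^{-r}$, this proves (9). ∎

Taking a larger $r$ removes the logarithm from (9). After dividing by a power of $n$, we see that *every polynomially bounded, 0-approximable sequence has an expansion*.

#### From tightness to light tails

**Lemma 8.** *For all $D$ and $\varepsilon>0$ there is a $K$ such that, for large $n$, every real $g$ in the range of $\Pi^0_D$ satisfies*
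$$\mathbb E\big[g^2\mathbf 1_{|g|>K\|g\|_2}\big]\le\varepsilon\|g\|_2^2.$$

*Proof.* We use induction on $D$, the case $D=0$ being trivial. Let $\|g\|_2=1$. Grouping the sets $S$ by their last atom gives $g=\mathbb Eg+\sum_\alpha\phi_\alpha g_\alpha$. Each $g_\alpha$ lies in the range of $\Pi^0_{D-1}$ and depends only on atoms before $\alpha$. Also $\sum_\alpha\|g_\alpha\|_2^2\le1$.

Let $H_\alpha$ be the event that $|\lambda_\alpha|>K'$ or $|g_\alpha|>K'\|g_\alpha\|_2$. The log-odds are tight, and there are finitely many equality patterns. So $\mathbb P(H_\alpha)$ is uniformly small for large $K'$. By the inductive hypothesis we can choose $K'$ with $\mathbb E[g_\alpha^2\mathbf 1_{H_\alpha}]\le\frac\varepsilon4\|g_\alpha\|_2^2$.

The atoms before $\alpha$ determine $H_\alpha$. Hence $g''=\sum_\alpha\phi_\alpha g_\alpha\mathbf 1_{H_\alpha}$ is a martingale sum with $\|g''\|_2^2\le\varepsilon/4$. The remainder $g'=g-g''$ is $\mathbb Eg$ plus a martingale sum with increments bounded by $2K'\cosh(K'/2)\|g_\alpha\|_2$. Azuma's inequality bounds $\|g'\|_4$ in terms of $K'$ alone. Thus $\mathbb E[g^2\mathbf 1_{|g|>K}]\le\varepsilon/2+2\|g'\|_4^2/K\le\varepsilon$ for large $K$. ∎

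**Proposition 2.** *Let $t\in\mathcal T$.*

*(a) If $Y=t(\vec a)$ is not negligible, then $\mathbb E_nY^2\sim cn^{-j}$ for some $c>0$ and some integer $j$. Moreover $\|Y\|_p=O(\|Y\|_2)$ for each fixed $p<\infty$.*

*(b) If $t$ is tight, then it is light.*

*Proof.* (a) Fix an integer $h\ge1$ and let $Z=Y^h$. By Jensen's inequality, $Z$ is not negligible. Since $\mathbb E_nZ^2$ has an expansion, $\mathbb E_nZ^2\sim cn^{-i/2}$ for some $c>0$ and some integer $i$. Put $\hat Z(S)=\mathbb E[Z\phi_S]$ and
$$J_n=\sum_S|S|\,\hat Z(S)^2 .$$

Apply Lemma 5 to the monomials, with $\ell=0$. There are at most $n^C$ atoms, so the sets with $|S|>b^C$ contribute at most $n^Ce^{-2b}$ to $J_n$. This has two consequences. First, $J_n$ is 0-approximable by Lemmas 1 and 3(b), and so has an expansion. Second, choosing $b=\lceil\log^2n\rceil$ gives $J_n=O((\log n)^Cn^{-i/2})$.

An expansion contains no logarithms. Hence $J_n=O(n^{-i/2})=O(\|Z\|_2^2)$. So there is a *constant* $D$ such that $g=\Pi^0_DZ$ satisfies
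$$\|g\|_2^2\ge\tfrac12\|Z\|_2^2\qquad\text{for large }n.\tag{10}$$

The sets with $|S|\le D$ fall into finitely many orbits under the permutations that fix $\vec a$. The size of an orbit is a polynomial in $n$. On each orbit, $\hat Z(S)$ is constant and has an expansion. Each orbit therefore contributes to $\|g\|_2^2$ either less than every power of $n$, or asymptotically a positive multiple of an integer power of $n$. By (10), $i$ is even. For $h=1$ this is the first assertion.

Lemma 8 with $\varepsilon=1/16$ now gives
$$\tfrac12\|Z\|_2^2\le\mathbb E[Zg]\le K\|Z\|_1\|Z\|_2+\tfrac14\|Z\|_2^2 .$$
So $\|Z\|_2\le4K\|Z\|_1$, that is, $\|Y\|_{2h}=O(\|Y\|_h)$. Taking $h=2,4,8,\dots$ proves the second assertion.

(b) Let $Y=t(\vec a)$, and let $|Y|\le n^{C_1}$. We first show that every fixed moment of $Y$ is bounded. If $Y$ is negligible, this follows from $\mathbb EY^{2h}\le n^{2C_1h}\mathbb EY^2$. Otherwise, (a) and the Paley–Zygmund inequality show that $\mathbb P(Y^2\ge\frac12\mathbb EY^2)$ is bounded away from 0. Tightness then bounds $\|Y\|_2$, and (a) bounds all other moments.

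We now make this uniform in the exponent. By goodness, $g(n)=n^{-2C_1h}\mathbb E_nY^{2h}$ satisfies the hypothesis of Lemma 7 with $s=2h$ and with $C_0$ independent of $h$. Put $r=4C_1h$. For each fixed $h$ we have just seen that $g(n)=O(n^{-r/2})$. So $c_j=0$ for $j<r$, and (9) becomes
$$\mathbb E_nY^{2h}\le(r\log n)^{Cr}\qquad(n\ge r^C).$$
With $h=b$ and $\log n\le b$, this gives $\|Y\|_{2b}\le\mathrm{poly}$. By Markov's inequality, $\mathbb P(|Y|>e\|Y\|_{2b})\le e^{-2b}$. As there are finitely many equality patterns, $t$ is light. ∎

#### The induction

*Proof of Theorem 2.* We first show that a complete set of level $k$ can be enlarged to one containing any given unsaturated term over $R_1,\dots,R_k$. Add its subterms one at a time. Lemma 2 covers every operation except tame functions and $\mathsf N$.

For $f(t_1,\dots,t_m)$, the arguments are tight by assumption. They are light by Proposition 2(b), so Proposition 1 applies.

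For $\mathsf Nt$, consider an equality pattern, with indicator $\iota$, on which $t$ is not negligible. By Proposition 2(a), there is an integer $j$ such that the deterministic array $v=\iota\,n^j\,\mathsf E(t^2)$ tends to some $c>0$ on this pattern. It is bounded, and hence light. Choose a tame $g$ with $g(x)=x^{-1/2}$ near $c$. For large $n$, the array $\mathsf Nt$ is the sum of the arrays $\iota\,n^{j/2}g(v)\,t$ over these patterns. It can therefore be added by Lemma 2 and Proposition 1.

The empty set is complete of level 0. To pass from level $k$ to level $k+1$, add $\lambda_{k+1}$, which is tight and hence light. Add $p_{k+1}$ and all $w_\rho(\lambda_{k+1})$ by Proposition 1. Then add $R_{k+1}$ and $R_{k+1}-p_{k+1}$ by Lemma 2. Thus any finitely many unsaturated terms lie in a complete set of level $L$. Part 1 follows from Lemma 7.

For part 2, rescale the given variables using the exponents from Proposition 2(a). They become bounded in every $L^p$ with $p<\infty$, and their second moments have positive limits. Let $Y$ be a real linear combination of them. It is a value of a tight array, obtained by multiplying the corresponding combination of terms by the indicator of one equality pattern. By Propositions 1 and 2, the bounded sequences $\mathbb E_n\cos Y$ and $\mathbb E_n\sin Y$ have expansions, and so converge. Tightness and Lévy's theorem give joint convergence in law. The $L^p$ bounds give convergence of moments, and show that the limits are not zero.

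Finally, let the network be standardised. We show by induction over symbols and subterms that terms without $\sqrt{\mathsf n}$ are unsaturated and bounded in every $L^p$ with $p<\infty$. This is clear for formulas and constants. It is preserved by sums, products, averages and $\mathsf E$, by the inequalities of Minkowski and Hölder. It is preserved by tame functions, since these grow polynomially and their arguments are tight. In a term $\mathsf Nt$, both $t$ and the part of the network it mentions are already known to be unsaturated. So $t$ lies in a complete set, and Proposition 2(a) gives the bound. ∎

*Proof of Theorem 1.* Formulas are bounded, unsaturated terms. By Theorem 2 their probabilities have expansions, and therefore converge. The limit laws on the sets $[m]$ are permutation-invariant and consistent under restriction, so they form a projective family.

For positivity, prescribe the atoms on $[m]$ in order. Suppose that the event $H$ describing the atoms before $\alpha$ has positive limit probability. Either value of $\alpha$ occurs together with $H$ with probability at least $\operatorname{sigmoid}(-K)\big(\mathbb P_n(H)-\mathbb P_n(|\lambda_\alpha|>K)\big)$. By tightness, this is bounded away from zero for a large enough $K$. ∎

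### 5.2 Counterexamples

Neither the tightness assumption nor the smoothness assumption can simply be dropped. In both examples, $Q(y)$ is a fair coin and $S_n=n(2\|Q(y)\|_y-1)$.

**Example 4 (saturation).** Let $R(x)$ have log-odds $\sqrt{\mathsf n}\cdot\mathsf E\exp(-S_n^2)$. The function $e^{-z^2}$ is tame, but its argument is not tight. By the local limit theorem, the log-odds equal
$$\sqrt{2/\pi}\sum_{j\equiv n\ (\mathrm{mod}\ 2)}e^{-j^2}+o(1).$$
The sum exceeds 1 for even $n$ and is below $0.8$ for odd $n$. So $\mathbb P_n(R(1))$ diverges.

**Example 5 (Lipschitz functions).** Suppose that the absolute value were allowed as a function. We have $\mathsf Z\|Q(y)\|_y=S_n/\sqrt n$. The identity $\mathbb E|S_{2m-1}|=\mathbb E|S_{2m}|=2m\binom{2m}m4^{-m}$ and Stirling's formula give
$$\frac{\mathbb E|S_n|}{\sqrt n}=\sqrt{\frac2\pi}\Big(1-\frac{(-1)^n}{4n}+O(n^{-2})\Big).$$
So the term $\mathsf N\big(\mathsf E\,\big|\mathsf Z\|Q(y)\|_y\big|-\sqrt{2/\pi}\big)$ equals $(-1)^{n+1}$ for large $n$. Using it as log-odds yields a divergent network in which every argument is tight.

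The convention on quantifiers is used in Lemma 2(d), and the extension axioms can fail without it. In Example 1, give $\mathrm{Visits}(y,x)$ the log-odds $(\mathsf Zd(x))^3$. With high probability some $x$ has a z-score above $\sqrt{\log n}$, and that $x$ is then visited by everyone.

### 5.3 Transfer Learning across Domain Sizes

Fix an unsaturated network and a sample size $m$. By Theorem 1, the substructure on $m$ randomly chosen elements has a law within $O(n^{-1/2})$ of the projective limit in total variation. Since the limit is positive on finite structures, probabilities of ground queries given finitely many ground literals converge at the same rate. This is the approximation on which the sampling procedure of Weitkämper (2024) rests.

The limit can now retain weights that it previously lost. In Example 1, the unstandardised limit depends only on $c+wq$. In the standardised model, take a sample of $m$ elements and record, for each sampled $a$, the share of the sample that visits $a$. These shares are independent and identically distributed. As $m\to\infty$, however slowly relative to $n$, their empirical distribution converges in probability to the law of $\operatorname{sigmoid}(c+wG)$. Its quartiles estimate $c$ and $|w|$ consistently.

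Identifiability still has to be checked for each model. In Example 2 the whole domain shares one latent variable, so learning from samples of bounded size requires several independent domains.

### 5.4 Uniform Convergence

Consider a standardised FLBN whose real constants are continuous functions of a parameter $\theta$ in an open set $\Theta\subseteq\mathbb R^d$. The tame functions are fixed. Symbols that occur in quantified formulas are assumed to be bounded uniformly in $\theta$.

Call a compact set $K\subseteq\Theta$ *regular* if, for every subterm $\mathsf Nt$ of the network and every $\vec a$, the order of $t(\vec a)$ is constant on $K$.

**Theorem 3.** *On every regular set, the probability of each ground quantifier-free query converges uniformly, with error $O(n^{-1/2})$, to a continuous function of $\theta$. The parameters that have a regular neighbourhood form an open dense subset of $\Theta$.*

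*Proof.* We repeat the induction in the proof of Theorem 2 on a regular set $K$, maintaining two further properties. The constants in goodness and lightness are independent of $\theta$. The values of all arrays, and the probabilities of worlds, are continuous in $\theta$ for all $n$ beyond a common threshold.

The constants in Lemmas 1–7 and Proposition 1 depend only on the signature, the terms and the constants in their hypotheses. The same holds for Proposition 2(b). There, Lemma 8 and part (a) serve only to show that certain coefficients vanish, and this can be checked for each $\theta$ separately.

It follows that (9) holds uniformly in $\theta$. Each successive coefficient $c_j(\theta)$ is then a uniform limit of continuous functions. So the coefficients are continuous and bounded, and the expansions have uniform remainders.

Only the step for $\mathsf Nt$ remains. On each pattern, either $t$ is negligible throughout $K$, or it has the same order $j$ throughout $K$. In the second case, $n^j\mathbb E_nt(\vec a)^2$ converges uniformly to a continuous positive function. A single tame $g$ therefore serves for all $\theta\in K$, and both properties are preserved. This proves the first assertion.

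For the second, openness is clear. Start with any closed ball in $\Theta$, and treat the finitely many pairs of a subterm $\mathsf Nt$ and a pattern in order of construction. Suppose that all earlier orders are constant on the ball. Then the expansion of $\mathbb E_nt(\vec a)^2$ has continuous coefficients. The order of $t(\vec a)$ is thus upper semicontinuous, and it takes values in $\{0,1,\dots,\infty\}$. It is therefore constant near a point where it attains its minimum over the open ball. Pass to a smaller closed ball around that point and continue. The last ball is regular. ∎

Some exceptional set is unavoidable, since the constant term $\theta$ has $\mathsf N\theta=\operatorname{sgn}\theta$.

## 6. Further Work

Our proof gives no closed form for the limit and no practical bound on the constants. A calculus for computing orders and limits, analogous to state evolution, would be the natural basis for lifted inference. It might also show when the limit in Theorem 2 has no atom at zero. In that case the probability of the sharp critical query $t\ge0$ converges as well.

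Our z-scores use the mean and variance under the model. The language can also centre a term within a world and divide by a suitably regularised empirical standard deviation. Unregularised empirical standardisation is not covered. Nor are sparse relations, recursive dependencies, or smooth functions that fail to be tame.

## 7. Conclusion

For acyclic networks with tame functions, and with quantifiers confined to bounded symbols, convergence does not require relative frequencies to lose their influence. It is enough that the inputs to all functions remain bounded in probability, and standardisation guarantees this at every depth and arity. The resulting limits are projective, so they support transfer between domain sizes. They can also retain continuous variation between individuals and non-trivial degrees of belief about the population.

## References

Adam-Day, S., Benedikt, M., & Larrauri, A. (2025). Convergence laws for extensions of first-order logic with averaging. *LICS 2025*. arXiv:2504.14270.

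Agazzi, A., Mosig García, E., & Trevisan, D. (2026). Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.

Aspnes, J., Beigel, R., Furst, M., & Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica, 14*, 135–148.

Bayati, M., & Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory, 57*, 764–785.

Benedikt, M., & Zhukovskii, M. (2026). A logical approach to concentration. arXiv:2602.17752.

Berg, C. (1988). The cube of a normal distribution is indeterminate. *Annals of Probability, 16*, 910–913.

Chen, C.-F., Garza-Vargas, J., Tropp, J. A., & van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Chen, C.-F., Garza-Vargas, J., & van Handel, R. (2024). A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

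Golikov, E., & Yang, G. (2022). Non-Gaussian tensor programs. *NeurIPS 2022*.

Grebennikov, A. (2026). Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708.

Halpern, J. Y. (1990). An analysis of first-order logics of probability. *Artificial Intelligence, 46*, 311–350.

Heidari, M., & Khardon, R. (2025). Learning DNF through generalized Fourier representations. *COLT 2025*.

Jaeger, M. (1998). Convergence results for relational Bayesian networks. *LICS 1998*.

Jaeger, M., & Schulte, O. (2020). A complete characterization of projectivity for statistical relational models. *IJCAI 2020*. arXiv:2004.10984.

Janson, S., & Nowicki, K. (1991). The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probability Theory and Related Fields, 90*, 341–375.

Jones, C., & Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.

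Kolaitis, P. G., & Vardi, M. Y. (1992). Infinitary logics and 0–1 laws. *Information and Computation, 98*, 258–294.

Koponen, V. (2020). Conditional probability logic, lifted Bayesian networks, and almost sure quantifier elimination. *Theoretical Computer Science, 848*, 1–27.

Koponen, V., & Weitkämper, F. (2023). Asymptotic elimination of partially continuous aggregation functions in directed graphical models. *Information and Computation, 293*. arXiv:2106.10122.

Koponen, V., & Weitkämper, F. (2024). On the relative asymptotic expressivity of inference frameworks. *Logical Methods in Computer Science, 20*(4). arXiv:2204.09457.

Lubich, C. (2008). *From Quantum to Classical Molecular Dynamics: Reduced Models and Numerical Analysis*. European Mathematical Society.

Weitkämper, F. (2024). Probabilities of the third type: Statistical relational learning and reasoning with relative frequencies. *Journal of Artificial Intelligence Research, 80*, 1407–1436. arXiv:2202.10367.
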